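# Optimal Approximation of Smooth Functions by ReLU Networks with Prescribed Widths, Small Weights, and Sparse Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagler (2026) proved that ReLU networks with width $O(N)$, depth $O(L)$, and parameters bounded by one approximate the Hölder ball $\mathcal H_1^s([0,1]^D)$ with uniform error of order $(N^2L^2\log N)^{-s/D}$. We extend this theorem to architectures in which each layer has its own width, parameter bound, and limit on the number of neurons that fire on an input. For constant width $N$, parameter bound $B$, and at most $k$ firing neurons per layer, the exact rate is $(N^2L^2\log\min\{N,kB\})^{-s/D}$, under explicit conditions. This covers weights as small as a constant times $1/N$. For $L\ge\log N$, Nagler's rate is attained with a bounded number of firing neurons per layer, and among such networks it is optimal even with unbounded parameters. For widths $N_1,\dots,N_L$ with bounded consecutive ratios, we obtain the rate $(\sum_\ell N_{\ell-1}N_\ell\log(N_\ell\cdots N_L))^{-s/D}$ without enlarging the architecture.

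## 1 Introduction

Quantitative approximation theory asks what accuracy a given neural network architecture can guarantee. For ReLU networks and smooth targets, the basic rates are due to Yarotsky (2017, 2018) and Yarotsky and Zhevnerchuk (2020). Joint bounds in the width $N$ and depth $L$ were developed by Lu et al. (2021), Shen et al. (2022), Ou and Bölcskei (2024), Yang (2025), and Nagler and Langer (2026). Nagler (2026, Theorem 3.1) removed the remaining logarithmic losses. For all $s>0$ and $D\ge1$, he approximates $\mathcal H_1^s([0,1]^D)$ with parameters bounded by one and error of order
$$\epsilon_{N,L}=(N^2L^2\log N)^{-s/D}.$$

In this result, each of $N^2L$ weights holds about $L\log N$ bits of the target. The network has constant width, its weights are of order one, and any number of its neurons may fire. In practice, widths vary between layers, weights are scaled by a negative power of the width, and activations are often sparse (Li et al., 2023). We determine how the number of bits per weight depends on these three features.

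Earlier work treats them separately. Shen et al. (2019) and Yun et al. (2019) show that consecutive layers of different widths can interpolate about as many values as they have weights. Baldi and Vershynin (2019) find the capacity of threshold networks with general widths. Sparse activation is studied by Baykal et al. (2022) for models with a routing function, and by Awasthi et al. (2024) for one hidden layer. Li et al. (2026) trade size against parameter magnitude for a purpose-built activation. To our knowledge, sharp Hölder rates for deep ReLU networks under these constraints were not known. Table 1 gives a comparison.

| Reference | Smoothness | Widths | Magnitude | Firing per layer | Uniform error |
|---|---|---|---|---|---|
| Shen et al. (2022) | $s\le1$ | $N$ | not tracked | unrestricted | $\epsilon_{N,L}$ |
| Ou and Bölcskei (2024) | $s=D=1$ | $N$ | $1$ | unrestricted | $\epsilon_{N,L}$ |
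| Yang (2025) | $s>0$ | $N$ | not tracked | unrestricted | $(N^2L^2)^{-s/D}$ |
| Nagler (2026) | $s>0$ | $N$ | $1$ | unrestricted | $\epsilon_{N,L}$ |
| Corollary 3.3 | $s>0$ | $N$ | $B\gtrsim1/k$ | $k$ | $(N^2L^2\log\min\{N,kB\})^{-s/D}$ |
| Corollary 3.5 | $s>0$ | $N_1,\dots,N_L$ | $1$ | unrestricted | $(\sum_\ell N_{\ell-1}N_\ell\log(N_\ell\cdots N_L))^{-s/D}$ |

*Table 1: Approximation bounds at depth $L$, up to constant factors. The hypotheses for the last two rows are in Section 3.*

*Main results.* Theorem 3.1 bounds the approximation error of a prescribed architecture. Up to a constant factor, each weight outside an initial group of layers stores
$$\log\min\{\text{total gain of the network},\ \text{product of the later widths}\}$$
bits. Here the gain of a layer is its parameter bound times its number of firing neurons. Nagler's theorem is a special case, including the polynomial dependence of its constants on $D$. Theorem 3.2 gives a lower bound of the same form, which allows unbounded parameters.

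The construction writes the target as a long product of matrices from a fixed finite set. Every address and every stored word is carried together with its square, so that one layer can select among many cases while only a few neurons fire. The retrieval network is positively homogeneous, which preserves this sparsity near cell boundaries.

*Outline.* Section 2 fixes the notation and Section 3 states the results. Section 4 explains the construction, and Section 5 discusses what remains open. The appendices contain the proofs.

## 2 Setup and Notation

Let $\sigma(t)=\max\{t,0\}$ and $m=\lceil s\rceil-1$. Logarithms without a base are natural.

**Definition 2.1 (Hölder class).** The class $\mathcal H_1^s([0,1]^D)$ consists of all $f\in C^m([0,1]^D)$ with $\|\partial^\alpha f\|_\infty\le1$ for $|\alpha|\le m$ and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\|x-y\|_\infty^{s-m}$ for $|\alpha|=m$.

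**Definition 2.2 (Architecture).** An architecture $\mathcal A$ of depth $L$ consists of widths $N_1,\dots,N_L\ge2$, integer firing limits $1\le k_\ell\le N_\ell$, and bounds $B_0,\dots,B_L\in(0,\infty]$. Set $N_0=k_0=D$ and $N_{L+1}=1$. The class $\mathcal F(\mathcal A)$ consists of the functions
$$\phi(x)=W_La_L+v_L,\qquad a_0=x,\qquad a_\ell=\sigma(W_{\ell-1}a_{\ell-1}+v_{\ell-1})\in\mathbb R^{N_\ell},$$
such that the entries of $W_\ell$ and $v_\ell$ have magnitude at most $B_\ell$, and $a_\ell$ has at most $k_\ell$ nonzero entries for every $x\in[0,1]^D$.

A neuron *fires* if its value is nonzero. The choice $k_\ell=N_\ell$ imposes no restriction. The parameter count, total gain, and worst-case error are
$$P=\sum_{\ell=0}^L(N_\ell+1)N_{\ell+1},\qquad \Gamma=\prod_{\ell=0}^Lk_\ell B_\ell,\qquad \mathcal E(\mathcal A)=\sup_{f\in\mathcal H_1^s([0,1]^D)}\inf_{\phi\in\mathcal F(\mathcal A)}\|f-\phi\|_\infty.$$
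Note that $P/4\le\sum_{\ell=1}^LN_{\ell-1}N_\ell\le P$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $s$, $D$, and the fixed numbers $b,\rho$ where these occur.

## 3 Main Results

### 3.1 Optimal Approximation

**Theorem 3.1 (Approximation).** *Let $s>0$ and $D\in\mathbb N_+$. There are constants $A\in\mathbb N_+$ and $C$, depending only on $s$ and $D$, with the following property. Suppose that an architecture $\mathcal A$ and an index $h\le L-2$ satisfy*
$$\min_{1\le\ell\le L}k_\ell\ge A,\qquad \Gamma\ge A^LP^A,\qquad k_1\cdots k_h\ge P^A.$$
*Then*
$$\mathcal E(\mathcal A)\le CS_h^{-s/D},\qquad S_h=\sum_{\ell=h+2}^LN_{\ell-1}N_\ell\log\min\{\Gamma,\,2N_{\ell+1}\cdots N_L\}.$$
*For fixed $s$, the constants grow at most polynomially in $D$.*

The approximating network has exactly the given widths and depth. Its first $h$ layers locate the input, and the others store and decode the target.

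**Theorem 3.2 (Lower bound).** *Suppose that $B_0\ge1/P$, that $k_\ell B_\ell\ge1$ for $1\le\ell\le L$, and that $2^LP\le\Gamma\le\infty$. Put $\widetilde N_\ell=\min\{LN_\ell,N_\ell^{k_\ell}\}$. Then*
$$\mathcal E(\mathcal A)\gtrsim\overline S^{\,-s/D},\qquad \overline S=\sum_{\ell=1}^LN_{\ell-1}N_\ell\log\min\{\Gamma,\,P\widetilde N_{\ell+1}\cdots\widetilde N_L\}.$$

Write $\mathcal A(N,L,B,k)$ for the architecture with the same width, bound, and firing limit in all layers.

**Corollary 3.3 (Constant width).** *There is $A'=A'(s,D)$, polynomial in $D$, such that the following holds whenever*
$$A'\le k\le N,\qquad kB\ge A',\qquad \min\{k,kB\}^L\ge N^{A'}.\tag{3.1}$$
*The error satisfies*
$$\mathcal E(\mathcal A(N,L,B,k))\lesssim\bigl(N^2L^2\log\min\{N,kB\}\bigr)^{-s/D}.$$
*For any fixed $b\ge1$, the reverse inequality holds if $B\le N^b$, or $k\le b$, or $L\le N^b$.*

Taking width $A'N$, depth $A'L$, $B=1$, and no firing restriction recovers Nagler's theorem. More generally, fix $\eta\in(0,1)$. Width $O(N)$ and depth $O(L)$ give error $O(\epsilon_{N,L})$ under each of these constraints:

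1. $B=N^{\eta-1}$;
2. $B=1$ and $k=O(N^\eta)$;
3. $B=N^\eta$ and $k=O(1)$, provided $L\ge\log N$.

The rate $\epsilon_{N,L}$ is lost when $kB=N^{o(1)}$. At the mean-field scale $B=A'/N$ with $k=N$, the exact rate under (3.1) is $(N^2L^2)^{-s/D}$.

In case 3, the lower bound also holds for $B=\infty$, at every depth. Nagler (2026, Section 5) asks whether large parameters help when $\log L\gg\log N\gg1$. For networks with bounded firing, they do not.

Conditions like (3.1) cannot be dropped.

**Proposition 3.4 (Obstructions).** *Every architecture satisfies*
$$\mathcal E(\mathcal A)\ge\frac1{32}\prod_{\ell=1}^L(2k_\ell+1)^{-2}\qquad\text{and}\qquad\mathcal E(\mathcal A)\ge\frac{1-\Gamma}2.$$

Thus an error that is polynomially small in $N$ requires $k^L\ge N^{\Omega(1)}$ for $k\ge2$. If $kB\le1$ and $k\ge2D$, the error is at least $1/4$. Moreover, accuracy $\epsilon$ requires $\sum_\ell k_\ell\gtrsim\log(1/\epsilon)$, and case 3 with $L\asymp\log N$ attains this order.

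We next let the width vary.

**Corollary 3.5 (Varying width).** *Fix $\rho,b\ge1$. There is $A''=A''(s,D,\rho)$ with the following property. Let $L\ge A''$, let all hidden widths be at least $A''$, and let consecutive hidden widths differ by a factor of at most $\rho$. With $k_\ell=N_\ell$ and $B_\ell=1$,*
$$\mathcal E(\mathcal A)\lesssim S^{-s/D},\qquad S=\sum_{\ell=1}^LN_{\ell-1}N_\ell\log(N_\ell\cdots N_L).$$
*The reverse inequality holds if the hidden widths are nonincreasing. It also holds, even with unbounded parameters, if $L\le\min_{1\le\ell\le L}N_\ell^b$.*

The order of the layers therefore matters. Take widths $N,N/2,N/4,\dots,A''$, followed by $L_0$ layers of width $A''$, where $\log^2N\le L_0\le N$. The error has order $(N^2L_0)^{-s/D}$. For the same layers in reverse order, $S\asymp\overline S\asymp N^2\log N$, so the error has order $(N^2\log N)^{-s/D}$.

### 3.2 Statistical Consequence

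Let $Y_i=f_0(X_i)+\varepsilon_i$ for $i=1,\dots,n$. The $X_i$ are i.i.d. with law $\mu$ on $[0,1]^D$, and the $\varepsilon_i$ are i.i.d. standard normal and independent of the design.

**Theorem 3.6 (Regression).** *Suppose that (3.1) holds, $B\le N^b$, and $N^2L^2\log(kB)\asymp n^{D/(2s+D)}$. Let $\widehat f_n$ be a least squares estimator over the networks in $\mathcal F(\mathcal A(N,L,B,k))$, clipped to $[-1,1]$. Then, uniformly in $\mu$ and $f_0\in\mathcal H_1^s([0,1]^D)$,*
$$\mathbb E\|\widehat f_n-f_0\|_{L_2(\mu)}^2\lesssim n^{-2s/(2s+D)}.$$

This is the minimax rate of Stone (1982). It is thus attained without logarithmic factors also by networks with weights of order $1/N$, and by networks with bounded firing.

## 4 Construction and Proof Ideas

In this section and in Appendices A, B, and C.1, the letter $C$ denotes constants that depend only on $s$ and $D$ and grow at most polynomially in $D$. They do not depend on $A$, which is chosen last.

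### 4.1 Smooth Functions as Matrix Products

For $\beta\in\{0,\dots,K-1\}^D$, let $Q_\beta=(\beta+[0,1]^D)/K$. After scaling and rounding, Taylor polynomials on adjacent cells differ by a bounded integer correction. This observation goes back to Kolmogorov and Tikhomirov (1959) and was used for networks by Yarotsky and Zhevnerchuk (2020). We record a walk through the cells and the corrections along it in one sequence of instructions. The sequence can then be cut anywhere, which lets different layers store pieces of different lengths.

**Proposition 4.1 (Matrix products).** *There are integers $q,r,g\le C$ and $r\times r$ matrices $G_0,\dots,G_{q-1}$, with absolute row sums at most $2^{m+1}$, such that the following holds. For every $f\in\mathcal H_1^s([0,1]^D)$ and $K\ge2$, there are*

- *symbols $\omega_1,\omega_2,\ldots\in\{0,\dots,q-1\}$,*
- *an affine function $I$ mapping $\{0,\dots,K-1\}^D$ into $\{0,\dots,gK^D-1\}$, and*
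- *a polynomial map $z\colon\mathbb R^D\to\mathbb R^r$ of degree at most $m$,*

*for which the products $M_i=G_{\omega_i}\cdots G_{\omega_1}$, with $M_0=\mathrm{Id}$, satisfy*
$$\bigl|[M_{I(\beta)}z(x)]_r-f(x)\bigr|\le CK^{-s},\qquad x\in Q_\beta.$$
*The entries of all $M_i$ and the coefficients of $I$ and $z$ have magnitude at most $K^C$.*

From now on, $\zeta=2q$, and $\omega_i,I,z,M_i$ refer to a power of two $K$ with $2\le K\le P^2$.

### 4.2 Programs and Gates

A *step* maps a vector $y$ of real *registers* to new registers
$$y_i'=\sum_j\pm\sigma(\langle w_{ij},y\rangle).$$
Each summand is a neuron, and the entries of $w_{ij}$ are its *coefficients*. Linear maps are steps, since $t=\sigma(t)-\sigma(-t)$. A *program* is a sequence of steps.

A program with $L$ steps, initial registers $(1,x)$, and one output register is a network of depth $L$ with biases only in the first layer. Each neuron feeds exactly one register. Hence the weights into hidden neurons equal the coefficients up to sign, and the output weights are $0$ or $\pm1$.

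For linear forms $y,\gamma$ in the registers and a number $H$ with $|y|\le H$, define the *gate*
$$[y]_\gamma=\sigma\Bigl(\frac{H\gamma+y}2\Bigr)-\sigma\Bigl(\frac{H\gamma-y}2\Bigr).$$
It equals $y$ if $\gamma\ge1$. If $\gamma\le-1$, neither neuron fires. If $y=0$, the gate is zero for every $\gamma$. We apply gates to vectors coordinatewise.

Step $\ell$ has a *load* $t_\ell\in\mathbb N_0$, the number of digits it reads. We call a program *graded* if its registers have levels in $\{0,\dots,6\}$ and, in step $\ell$, every coefficient leading from a register of level $i$ to one of level $j$ has magnitude at most
$$0\ \text{ if }i>j,\qquad C\zeta^{Ct_\ell}\ \text{ if }i=j,\qquad P^C\ \text{ if }i<j.$$
A path through a graded program meets at most six coefficients of the last kind. This is what keeps the required gain small.

### 4.3 Localization

We use the tent maps of Telgarsky (2016) and diagonal shifts as in Hong and Kratsios (2024) and Nagler (2026). In place of their median, we use a partition of unity. A median discards wrong values only at the output, after they may have caused many neurons to fire.

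**Proposition 4.2 (Localization).** *If $k_\ell\ge C$ for $1\le\ell\le h$ and $k_1\cdots k_h\ge P^C$, there is a graded program with $h$ steps that maps $(1,x)$ to the level-2 registers*
$$\nu_j\cdot\bigl(1,\ I(\beta_j),\ I(\beta_j)^2,\ z(x_j)\bigr),\qquad j=0,\dots,D.$$
*Here $\nu_j\ge0$ and $\sum_j\nu_j=1$. Whenever $\nu_j>0$, we have $x_j\in Q_{\beta_j}$ and $\|x_j-x\|_\infty\le2K^{-\lceil s\rceil}$. Step $\ell$ has at most $C\zeta^{t_\ell}$ neurons, and the loads satisfy $\zeta^{2t_\ell}\le k_\ell$ and $\prod_{\ell\le h}\zeta^{t_\ell}\le P^C$.*

### 4.4 Sparse Storage and Retrieval

Bit extraction (Bartlett et al., 1998) compares a stored number with many thresholds, and typically about half of the comparison neurons fire. We instead use the lifting to a parabola familiar from computational geometry (Edelsbrunner and Seidel, 1986). For an integer $i$ and an interval $\mathcal I=\{i_0,\dots,i_1\}$, the quantity
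$$\gamma_{\mathcal I}(i)=(2i-2i_0+1)(2i_1+1-2i)\tag{4.1}$$
is linear in $(1,i,i^2)$. It is at least $1$ for $i\in\mathcal I$ and at most $-1$ otherwise.

The same device reads digits. As in Ou et al. (2024) and Nagler (2026), we leave some digits unused. We encode a finite word $\pi_1\pi_2\cdots$ over $\{0,\dots,q-1\}$ as $\xi=\sum_j2\pi_j\zeta^{-j}\in[0,1)$. For a candidate prefix $\pi$ of length $t$, put
$$\xi_\pi=\zeta^t\Bigl(\xi-\sum_{j\le t}2\pi_j\zeta^{-j}\Bigr),\qquad\gamma_\pi=1+\xi_\pi-\xi_\pi^2.\tag{4.2}$$
If $\pi$ is correct, then $\xi_\pi\in[0,1)$ encodes the rest of the word and $\gamma_\pi\in[1,5/4]$. Otherwise, $\xi_\pi$ differs from that code by a nonzero even integer, so $\gamma_\pi\le-1$. Both $\xi_\pi$ and $\xi_\pi^2$ are linear in $(1,\xi,\xi^2)$. Thus the square needs to be stored only once and can be updated exactly.

**Proposition 4.3 (Retrieval).** *Let loads $t_\ell$ with $\zeta^{2t_\ell}\le N_\ell$ be given for $h<\ell\le L$. Put*
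$$R_\ell=\sum_{j>\ell}t_j,\qquad N_\ell'=\Bigl\lfloor\frac{N_\ell}{8(D+1)(r+6)}\Bigr\rfloor,\qquad J=\sum_{\ell=h+2}^LN_{\ell-1}'N_\ell'(R_\ell+1).$$
*There is a graded program with steps $h+1,\dots,L$ that maps level-2 registers $\nu\cdot(1,i,i^2,z(x))$ to $\nu[M_iz(x)]_r$, for all $\nu\ge0$, integers $0\le i<J$, and $x\in[0,1]^D$.*

*Step $\ell$ has at most $N_\ell/(2D+2)$ table neurons and at most $C\zeta^{t_\ell}$ other neurons. On these inputs, at most $C$ neurons fire in each step. Every path contains at most two table neurons.*

### 4.5 Completing the Proof

We run $D+1$ copies of the retrieval program on the output of Proposition 4.2 and add the results. With $K^D\asymp J$, the error is of order $J^{-s/D}$.

It remains to reduce the weights. We split the neurons outside the tables into as many identical copies as the firing limit allows, and then rescale each neuron. This succeeds if the product of the weights along every path is small enough. Since the program is graded, reading $R$ stored digits requires gain at most $C^LP^C\zeta^{CR}$. We can therefore take $R\asymp\log\Gamma$, which gives $J\gtrsim S_h$. Appendix C.1 has the details.

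## 5 Discussion

In $\epsilon_{N,L}$, the factor $\log N$ reflects two separate limits on reading stored information. Width limits the number of cases that a layer distinguishes, and gain limits how far it magnifies a stored word. The two coincide for unit weights and unrestricted firing. Theorem 3.1 shows that they can be treated separately and layer by layer.

Our bounds do not match for all architectures. They can differ when the first $h+1$ layers dominate $\overline S$, or when most weights lie so close to the output that the term $P\log P$ dominates. They also differ through $\widetilde N_\ell$. In particular, we do not settle Nagler's question for very deep networks with both unbounded parameters and unrestricted firing. Finally, we do not determine the rate when the gain per layer is close to one.

## Appendix A. Network Calculus

Consider a network with biases only in its first layer, and regard them as weights leaving a constant input. The *weight of a path* is the absolute value of the product of the weights on it. The next lemma is a standard use of positive homogeneity. Related rescalings appear in Neyshabur et al. (2015) and Deng et al. (2026).

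**Lemma A.1 (Rescaling).** *Let $B_0,\dots,B_L\in(0,\infty)$. Suppose that every input–output path has weight at most $B_0\cdots B_L$. Then the same function is realized, with the same widths and firing neurons, by a network whose parameters obey the bounds $B_\ell$.*

*Proof.* For a neuron $v$ in layer $\ell$, let $\lambda_v$ be the largest weight of a path from an input to $v$, divided by $B_0\cdots B_{\ell-1}$. Put $\lambda_u=1$ for inputs. Neurons with $\lambda_v=0$ vanish identically, and we disconnect them.

Divide every other neuron by $\lambda_v$. The weight $w$ from $u$ to $v$ becomes $w\lambda_u/\lambda_v$, which has magnitude at most $B_{\ell-1}$ by the definition of $\lambda_v$. The output weight $w$ of a last-layer neuron $v$ becomes $w\lambda_v$, which has magnitude at most $B_L$ by assumption. ∎

## Appendix B. Proofs of the Propositions in Section 4

### B.1 Proof of Proposition 4.1

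*Step 1: Adjacent cells.* Let $c_\beta$ be the center of $Q_\beta$, and define
$$X_\beta(x)=\bigl((K(x-c_\beta))^\alpha\bigr)_{|\alpha|\le m},\qquad\theta_\beta=\bigl(K^{s-|\alpha|}\partial^\alpha f(c_\beta)/\alpha!\bigr)_{|\alpha|\le m}.$$
Let $r-1=\binom{D+m}m$ be the length of these vectors. The Taylor polynomial at $c_\beta$ is $T_\beta=K^{-s}\langle\theta_\beta,X_\beta\rangle$. Rounding coordinatewise gives
$$\bigl|K^{-s}\langle\lfloor\theta_\beta\rfloor,X_\beta(x)\rangle-f(x)\bigr|\le(r+D^m)K^{-s},\qquad x\in Q_\beta.\tag{B.1}$$

If $\beta'=\beta\pm e_d$, then $X_{\beta'}=U_{\pm d}X_\beta$. The matrices $U_{+d}$ and $U_{-d}$ are mutually inverse integer matrices, independent of $K$ and $\beta$. Their nonzero entries are signed binomial coefficients, and their absolute row and column sums are at most $2^{m+1}$.

Entry $\alpha$ of $\theta_{\beta'}-U_{\mp d}^\top\theta_\beta$ equals $K^{s-|\alpha|}\partial^\alpha(f-T_\beta)(c_{\beta'})/\alpha!$. By Taylor's theorem along the $d$th axis, it has magnitude at most one. Hence
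$$\Delta=\lfloor\theta_{\beta'}\rfloor-U_{\mp d}^\top\lfloor\theta_\beta\rfloor$$
is an integer vector with $\|\Delta\|_\infty\le2^{m+2}$.

*Step 2: Instructions.* The matrices $G_\omega$ act on $(X,y)\in\mathbb R^{r-1}\times\mathbb R$. They are the identity, the maps $X\mapsto U_{\pm d}X$, and the maps $y\mapsto y\pm X_\alpha$. Define
$$z_\beta=K^{-s}\bigl(X_\beta,\langle\lfloor\theta_\beta\rfloor,X_\beta\rangle\bigr).$$
To pass from $z_\beta$ to $z_{\beta'}$, apply $U_{\pm d}$ and then add $\langle\Delta,X\rangle$ to $y$, one term $\pm X_\alpha$ at a time. Padding with identities, this takes exactly $g_0=1+2^{m+2}r$ instructions.

*Step 3: The walk.* We define closed walks from the origin recursively. Walk $0$ is empty. Walk $d$ performs walk $d-1$ a total of $K$ times, with a move $+e_d$ between repetitions, and then returns by $K-1$ moves $-e_d$. By induction, walk $d$ has length $2(K^d-1)$, and walk $D$ is at $\beta$ at time $\sum_d(2K^{d-1}-1)\beta_d$.

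Concatenate the instructions along walk $D$ and continue with identities. Put $z=z_0$, $g=2g_0$, and $I(\beta)=g_0\sum_d(2K^{d-1}-1)\beta_d$. Then $M_{I(\beta)}z=z_\beta$, so (B.1) gives the error bound.

The $X$-block of $M_i$ translates monomials by a vector with entries smaller than $K$, so its entries have magnitude at most $(2K)^m$. The last row of $M_i$ is $e_r^\top$ plus a signed sum of at most $gK^D$ rows of such blocks. This bounds $M_i$. The bounds for $I$ and $z$ are immediate. ∎

### B.2 Proof of Proposition 4.2

Write $K=2^\kappa$ and $n=\lceil s\rceil\kappa$. For $t\ge1$, the $t$-fold tent map on $[0,1]$ is
$$\tau_t(u)=2\operatorname{dist}(2^{t-1}u,\mathbb Z)=2^t\sigma(u)+2^{t+1}\sum_{i=1}^{2^t-1}(-1)^i\sigma(u-i2^{-t}).$$
It is computed in one step of load $t$, and $\tau_t\circ\tau_{t'}=\tau_{t+t'}$. Registers needed later, including the constant, are copied at each step.

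*Step 1: Partition of unity.* All registers in this part have level 0. Compute
$$x^{(j)}=(1-2^{-n})x+\frac{j\,2^{-n}}{D+1}(1,\dots,1)\in[0,1]^D,\qquad j=0,\dots,D.$$
A *pass* of consecutive steps with total load $n+1$ computes all $\tau_{n+1}(x_d^{(j)})$. Three more steps compute
$$\mu_j=\sigma\Bigl(1-\sum_d\sigma\bigl(2-2(D+1)\tau_{n+1}(x_d^{(j)})\bigr)\Bigr),\qquad\nu_j=\sigma\Bigl(1-\sum_{i<j}\mu_i\Bigr)-\sigma\Bigl(1-\sum_{i\le j}\mu_i\Bigr).$$
For each $d$, at most one $j$ has $\operatorname{dist}(2^nx_d^{(j)},\mathbb Z)<1/(2D+2)$. Thus some $\mu_j$ equals one, and the $\nu_j$ are nonnegative with sum one. If $\nu_j>0$, then $\mu_j>0$, so every coordinate of $x^{(j)}$ has distance at least $\delta=2^{-n}/(4D+4)$ from $2^{-n}\mathbb Z$.

*Step 2: Rounding.* We treat all $j$ in parallel. Keep level-1 registers $V$ equal to $\nu_j$ times the vector of all monomials of degree at most $\max\{m,2\}$ in variables $p_1,\dots,p_{2D},\lambda$. Initially, all $p$-variables equal $1/2$ and $\lambda=1$.

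We perform one pass for each coordinate $u_0=x_d^{(j)}$ and each of the two total loads $\kappa$ and $n$. Each pass modifies its own $p$-variable. It begins with a linear step that sets $\lambda=1$ and sets a level-0 register $u$ to $u_0$. It maintains
$$u_0=p+\lambda(u-\tfrac12).$$
A step of load $t$ replaces $u$ by $\tau_t(u)$. If $i2^{-t}<u<(i+1)2^{-t}$, the identity is preserved by
$$(p,\lambda)\mapsto\Bigl(p+\bigl((i+\tfrac12)2^{-t}-\tfrac12\bigr)\lambda,\ (-1)^i2^{-t}\lambda\Bigr).$$
Thus $p$ and $|\lambda|$ are the midpoint and length of the current dyadic interval containing $u_0$.

This substitution acts on $V$ by a matrix $T_i$ with entries bounded by $C$, and $\|T_iV\|_\infty\le1$ for all $i$. We implement it as
$$V'=T_0V+\sum_{i=1}^{2^t-1}\bigl[(T_i-T_{i-1})V\bigr]_{(u-i2^{-t})/\delta},$$
with $H=2$. If $\nu_j>0$, all gate arguments have magnitude at least one, so the update is correct. If $\nu_j=0$, then $V$ remains zero. The step has at most $C2^t$ neurons. Its only large coefficients, of size at most $1/\delta\le P^C$, lead from level 0 to level 1.

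After these passes, the $p$-variables give the centers of the dyadic cubes of side $2^{-\kappa}$ and $2^{-n}$ containing $x^{(j)}$. Call them $c_{\beta_j}$ and $x_j$. Then $x_j\in Q_{\beta_j}$ and $\|x_j-x\|_\infty\le2^{1-n}$. The required level-2 registers are linear in $V$, with coefficients bounded by $P^C$.

*Step 3: Number of layers.* Within a pass, give step $\ell$ the load $\lfloor\frac12\log_\zeta k_\ell\rfloor$, reducing the last load as needed. If $k_\ell\ge\zeta^2$, then $k_\ell\le\zeta^{4t_\ell}$ in all but the last step. The product of the $k_\ell$ over one pass is therefore at most $\zeta^{4(n+1)}P\le P^C$.

There are $2D+1$ passes and $O(D)$ other steps, each with $k_\ell\le P$. The program thus fits into the first $h$ layers, and any remaining layers copy its output. The total load is at most $(2D+1)(n+1)$, so $\prod_\ell\zeta^{t_\ell}\le P^C$. ∎

### B.3 Proof of Proposition 4.3

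Multiplying the input of a program by $\nu\ge0$ multiplies every neuron by $\nu$. It therefore suffices to treat $\nu=1$, using the first input register as the constant. Write $z=z(x)$. The input registers are copied at each step. Since $R_\ell<P$, we have $J\le P^2$.

*Step 1: Layout.* Split $\{0,\dots,J-1\}$ into consecutive *tables*, numbered $\ell=h+2,\dots,L$. Table $\ell$ has $N_{\ell-1}'$ consecutive *groups*. Each group has $N_\ell'$ consecutive *blocks* of $R_\ell+1$ indices. The *initial state* of a block with first index $i_0$ is
$$(e,\xi,\xi^2,T,T^2,y),\qquad e=1,\quad\xi=\sum_{j=1}^{R_\ell}2\omega_{i_0+j}\zeta^{-j},\quad T=i-i_0,\quad y=M_{i_0}z.$$
It is linear in $(1,i,i^2,z)$, with coefficients bounded by $P^C$.

The program has one set of decoder registers $(e,\xi,\xi^2,T,T^2,y)$ and an output register $o$, all initially zero. We assign level 4 to $e,\xi,\xi^2,T,T^2$, level 5 to $y$, and level 6 to $o$.

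*Step 2: Lookup.* Let $\mathcal G$ be a group of table $\ell$, and put $U=i-\min\mathcal G$. Using (4.1), step $\ell-1$ computes the level-3 registers
$$Z_{\mathcal G}=[(1,U,U^2,z)]_{\gamma_{\mathcal G}(i)}.$$
They vanish unless $i\in\mathcal G$. Summing the first three coordinates of $Z_{\mathcal G}$ over the table gives $(1,U,U^2)$ for the group containing $i$, or zero if there is none.

For the $j$th block of $\mathcal G$, let $F_{\mathcal G,j}$ be the matrix that maps $(1,U,U^2,z)$ to its initial state. This block corresponds to an interval $\mathcal I_j$ of values of $U$ that does not depend on $\mathcal G$. Step $\ell$ adds
$$\sum_{j=1}^{N_\ell'}\Bigl[\sum_{\mathcal G}F_{\mathcal G,j}Z_{\mathcal G}\Bigr]_{\gamma_{\mathcal I_j}(U)}$$
to the decoder registers. The gate arguments are evaluated as linear forms in the three sums above. The step also adds to $o$ the last coordinate of the same expression, with $\mathcal I_j$ replaced by $\{\min\mathcal I_j\}$. All these gates use $H=P^C$.

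If $i$ lies outside table $\ell$, none of these neurons fires. Otherwise, the initial state of the block containing $i$ is added to the decoder registers, and $[M_iz]_r$ is added to $o$ if $T=0$.

We call the neurons of these gates the table neurons. Step $\ell$ has at most $4(r+6)N_\ell'$ of them, and at most $C$ fire. They lead either from level 2 to level 3 or from level 3 to a higher level. Hence a path contains at most two.

*Step 3: Decoding.* In parallel, a step of load $t$ updates the decoder. It keeps $e$ and replaces $(T,T^2)$ by $(T-t,(T-t)^2)$. With (4.2), it sets
$$(\xi',\xi'^2,y')=\sum_\pi\bigl[(\xi_\pi,\ \xi_\pi^2,\ G_{\pi_t}\cdots G_{\pi_1}y)\bigr]_{\gamma_\pi},$$
$$o'=o+\sum_\pi\sum_{j=1}^t\bigl[(G_{\pi_j}\cdots G_{\pi_1}y)_r\bigr]_{\gamma_\pi-3(T-j)^2}.$$
Here $\pi$ ranges over $\{0,\dots,q-1\}^t$. All squares are expanded into linear forms, with $e$ serving as the constant. We use $H=\zeta^{2t}$ for $\xi_\pi$ and $\xi_\pi^2$, and $H=P^C$ for the other gates.

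Before the successful lookup, all decoder registers are zero and no decoder neuron fires. Afterwards, suppose that $a$ symbols have been read. By induction, $y=M_{i_0+a}z$, $T=i-i_0-a$, and $\xi$ encodes the unread symbols of the block. Indeed, for every candidate $\pi$ the gated values obey the stated bounds $H$, and only gates of the correct prefix can fire.

Since $\gamma_\pi\le5/4$, an output gate has argument at most $-1$ unless $\pi$ is correct and $T=j$. This happens exactly once if $i>i_0$, and never if $i=i_0$. In both cases the final output is $[M_iz]_r$.

The update uses at most $C(1+t)q^t\le C\zeta^t$ neurons, and at most $C$ of them fire. The coefficients within levels 4, 5, and 6 are bounded by $C\zeta^{4t}$, $2^{(m+1)t}$, and $1$, respectively. All others increase the level and are bounded by $P^C$. Thus the program is graded. ∎

## Appendix C. Proofs of the Main Results

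### C.1 Proof of Theorem 3.1

Infinite bounds $B_\ell$ can be replaced by large finite ones without affecting the hypotheses or $S_h$.

*Step 1: Parameters and error.* Let $R=\lfloor(\log_\zeta\Gamma)/(2C_0)\rfloor$, where $C_0$ is fixed in Step 2. For $h\le\ell\le L$, put
$$R_\ell=\min\Bigl\{R,\ \sum_{j=\ell+1}^L\lfloor\tfrac12\log_\zeta N_j\rfloor\Bigr\}.$$
Use the loads $t_\ell=R_{\ell-1}-R_\ell$ in Proposition 4.3. If $A$ is large, then $J\ge S_h/C$.

If $J<g2^D$, the zero network proves the claim. Otherwise, let $K$ be the largest power of two with $gK^D\le J$. Then $2\le K\le P^2$ and $K^{-s}\le CS_h^{-s/D}$.

Compose the localization program with $D+1$ copies of the retrieval program, and merge their output registers in the last step. The result is
$$\phi(x)=\sum_{j:\,\nu_j>0}\nu_j\,[M_{I(\beta_j)}z(x_j)]_r.$$
Since $|f(x_j)-f(x)|\le D\|x_j-x\|_\infty^{\min\{s,1\}}\le2DK^{-s}$, Proposition 4.1 gives $\|\phi-f\|_\infty\le CK^{-s}$.

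*Step 2: Constraints.* Layer $\ell$ has at most $N_\ell/2$ table neurons, of which at most $C\le k_\ell/2$ fire. It has at most $n_\ell=C\zeta^{t_\ell}\le C\sqrt{N_\ell}\le N_\ell/2$ other neurons. At most $k_\ell/2$ of those fire. For $\ell\le h$, this follows from $n_\ell\le C\sqrt{k_\ell}$, and for $\ell>h$ from Proposition 4.3.

Replace each of these other neurons by
$$\varrho_\ell=\max\{1,\lfloor k_\ell/(2n_\ell)\rfloor\}\ge k_\ell/(4n_\ell)$$
identical copies, and divide its outgoing weights by $\varrho_\ell$. The function is unchanged. If $\varrho_\ell>1$, there are at most $k_\ell/2$ copies in total, so the width and firing limits still hold.

Before splitting, every path has weight at most $C^LP^C\prod_\ell\zeta^{Ct_\ell}$, because the program is graded. A path contains at most two table neurons, and $\varrho_\ell\le P$. Also $\prod_\ell\zeta^{t_\ell}\le P^C\zeta^R$. After splitting, every path therefore has weight at most
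$$C^LP^{C+2}\prod_{\ell=1}^L\frac{4n_\ell\zeta^{Ct_\ell}}{k_\ell}\le\frac{C_0^LP^{C_0}\zeta^{C_0R}}{k_0k_1\cdots k_L},$$
for a constant $C_0$ independent of $R$ and $A$.

We have $\zeta^{C_0R}\le\Gamma^{1/2}$. If $A\ge\max\{C_0^2,2C_0\}$, then also $C_0^LP^{C_0}\le\Gamma^{1/2}$. All path weights are thus at most $B_0\cdots B_L$, and Lemma A.1 applies. Adding zero neurons gives the prescribed widths. All requirements on $A$ are polynomial in $D$. ∎

### C.2 Proof of Theorem 3.2

We round the early parameters and count sign patterns in the later ones. The count combines the layerwise method of Bartlett et al. (1998, 2019) with the enumeration method of Goldberg and Jerrum (1995).

We use the following bound (Bartlett et al., 2019, Lemma 17). For $Q\ge p$ polynomials $F_i$ of degree at most $d$ in $p$ real variables, the vector $(\mathbf 1\{F_i>0\})_{i\le Q}$ takes at most $2(2eQd/p)^p$ values.

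Rounding may violate the firing limits. We therefore replace the activation in layer $\ell$ by $\sigma_{k_\ell}$, where
$$\sigma_k(y)_i=\sigma\bigl(y_i-\sigma(y_{(k+1)})\bigr),\qquad y\in\mathbb R^N.$$
Here $y_{(k+1)}$ is the $(k+1)$th largest entry, or zero if $k=N$. This does not change any network in $\mathcal F(\mathcal A)$ on the cube. The vector $\sigma_k(y)$ always has at most $k$ nonzero entries, and
$$\|\sigma_k(y)\|_1\le k\|y\|_\infty,\qquad\|\sigma_k(y)-\sigma_k(y')\|_1\le4k\|y-y'\|_\infty.$$

**Lemma C.1 (Perturbation).** *Under the assumptions of Theorem 3.2, let $\Gamma<\infty$. Suppose that two networks with activations $\sigma_{k_\ell}$ obey the bounds $B_\ell$, and their entries of $(W_\ell,v_\ell)$ differ by at most $\delta B_\ell$. Then their outputs on the cube differ by at most $2\cdot6^{L+1}P\Gamma\delta$.*

*Proof.* Let $y_\ell,y_\ell'$ be the preactivations, with $y_0=y_0'=x$. Put $g_\ell=\max\{1,k_\ell B_\ell\}$, so that $\prod_\ell g_\ell\le P\Gamma$. In the maximum norm,
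$$1+\|y_{\ell+1}\|\le2g_\ell(1+\|y_\ell\|),\qquad\|y_{\ell+1}-y_{\ell+1}'\|\le4g_\ell\|y_\ell-y_\ell'\|+\delta g_\ell(1+\|y_\ell\|).$$
Induction gives $\|y_\ell-y_\ell'\|\le2\cdot6^\ell\delta\prod_{j<\ell}g_j$. ∎

*Step 1: Bumps.* Let $\psi$ be smooth and supported in $(-\frac12,\frac12)^D$, with $\psi(0)=1$. There is $c_0=c_0(s,D)>0$ such that all functions $2c_0K^{-s}\sum_\beta\pm\psi(K(x-c_\beta))$ belong to the Hölder ball, for every $K$.

Suppose that $\mathcal E(\mathcal A)<c_0K^{-s}$. Then $\mathcal F(\mathcal A)$ realizes every sign pattern on the $n=K^D$ centers with margin larger than $c_0K^{-s}$. We show that this forces $n\lesssim\overline S$. Choosing the smallest $K$ that violates this bound then proves the theorem.

*Step 2: Early layers.* Call a hidden layer $\ell$ *early* if $\Gamma\le P\widetilde N_{\ell+1}\cdots\widetilde N_L$, and *late* otherwise. The early layers form an initial segment, which is empty if $\Gamma=\infty$.

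By Lemma C.1 and $\Gamma\ge2^LP$, each parameter feeding an early layer can be rounded to one of $(\Gamma n)^{O(1)}$ values without changing the signs. The logarithm of the number of rounded choices is $O(\overline S+P\log n)$. Fix one choice.

*Step 3: Late layers.* Let $p_\ell$ be the number of unrounded parameters feeding layers up to $\ell$. Call a late layer *sparse* if $\widetilde N_\ell=N_\ell^{k_\ell}$, and *dense* otherwise. We divide the late layers into consecutive groups. Each dense layer is a group. The other groups are the maximal runs of sparse layers on which $\lfloor\log_2p_\ell\rfloor$ is constant. The output forms a final group.

A linear piece of $\sigma_k$ is specified by its positive outputs and the subtracted coordinate, if any. A sparse layer therefore has at most $(N_\ell+1)^{k_\ell+1}\le\widetilde N_\ell^4$ pieces. In any layer, the piece is determined by the $N_\ell^2$ tests $y_i>0$ and $y_i>y_j$.

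Process the groups in order. We refine a partition of parameter space so that, on each cell, every processed layer uses a fixed piece at each of the $n$ points. Given a cell and the next group, list the tests of each layer in the group, for every choice of pieces in its preceding layers within the group. This gives at most $nQ$ polynomials of degree at most $L+1$, where $Q=\prod_{\ell\in\text{group}}\widetilde N_\ell^5$. For the output, take $Q=1$.

Let $p$ be the number of unrounded parameters up to the end of the group. The cell splits into at most $2(2e(L+1)(1+nQ/p))^p$ cells. Since
$$p\log(1+n/p)\le p\log(4L+4)+\frac n{4L+4},$$
the logarithm of this factor is at most $O(p\log(2LQ))+n/(4L+4)$. There are at most $L+1$ groups, so
$$n\log2\le\frac n4+O\Bigl(\overline S+P\log n+\sum_{\text{groups}}p\log(2LQ)\Bigr).\tag{C.1}$$

*Step 4: Summation.* Within a group, $p\le2p_\ell$. Exchanging the order of summation and using $\widetilde N_\ell\le P^2$ gives
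$$\sum_{\text{groups}}p\log Q\lesssim\sum_{\ell\text{ late}}p_\ell\log\widetilde N_\ell\le2\sum_{\ell\text{ late}}N_{\ell-1}N_\ell\log(\widetilde N_\ell\cdots\widetilde N_L)\lesssim\overline S.$$

It remains to sum $p\log(2L)$. A dense layer has $\log(2L)\le\log\widetilde N_\ell$, so its term is covered by the last display. The same holds for a sparse run that directly follows a dense layer with the same value of $\lfloor\log_2p_\ell\rfloor$. Every other sparse run is the first group with its value of $\lfloor\log_2p_\ell\rfloor$. These runs and the output contribute $O(P\log(2L))$ by a geometric sum.

Since $P\log P\lesssim\overline S$, inequality (C.1) yields $n\lesssim\overline S+P\log n$, and hence $n\lesssim\overline S$. ∎

### C.3 Proofs of Corollary 3.3, Proposition 3.4, and Corollary 3.5

*Proof of Corollary 3.3.* Take $A'=(24AD)^3$ and put $a=\min\{k,kB\}$. From (3.1), we have $A'\le a\le N$ and $L\ge A'$. Also $P\le4N^2L$.

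The bounds $a^{L/6}\ge N^{A'/6}\ge(4N^2)^A$ and $a^{L/6}\ge L^A$ give $a^{L/3}\ge P^A$. Moreover, $a^{L/3}\ge\max\{A^L,N\}$. Hence $\Gamma\ge a^L/N\ge A^LP^A$, and Theorem 3.1 applies with $h=\lfloor L/2\rfloor$. Since $\log\Gamma\asymp L\log(kB)$, the terms with $\ell\le3L/4$ give $S_h\gtrsim N^2L^2\log\min\{N,kB\}$.

For the lower bound, always $\overline S\le P\log\Gamma\lesssim N^2L^2\log(kB)$. This suffices if $B\le N^b$. In the other two cases, $\widetilde N_\ell\le N^{b+1}$, so also $\overline S\lesssim N^2L^2\log N$. ∎

*Proof of Proposition 3.4.* Restrict $\phi$ to the segment from $0$ to $e_1$. Consider a closed interval on which the preactivations of layer $\ell$ are affine. A neuron whose preactivation changes sign fires at an endpoint, so the layer adds at most $2k_\ell$ breakpoints there.

Thus $\phi$ is affine on an interval of length at least $u=\prod_\ell(2k_\ell+1)^{-1}$. On that interval, its error for $f(x)=x_1^2/4$ is at least $u^2/32$.

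On each piece, the slope of $\phi$ is a sum over paths through firing neurons, so its magnitude is at most $\Gamma$. Taking $f(x)=x_1$ gives the second bound. ∎

*Proof of Corollary 3.5.* By increasing $A''$, we may assume that $P$ is large. Call a layer *wide* if $N_\ell>P^{1/8}$. Every hidden layer within distance $32(A+3)$ of a wide layer has width at least $P^{1/16}$. If there is no wide layer, then $L\ge P^{3/4}/4$. In either case, $N_1\cdots N_L\ge P^{2(A+3)}$.

This product is also at least $A^{2L}$, so $\Gamma\ge A^LP^A$. Let $h$ be minimal with $N_1\cdots N_h\ge P^A$. Then $h\le L-3$ and $h\lesssim\log P$, and Theorem 3.1 applies.

Let $s_\ell$ be the $\ell$th term of $S$. The ratio condition gives $s_\ell\lesssim s_{\ell+1}$ and $s_L\lesssim s_{L-1}$. For $\ell<L$, it also gives $\log(N_\ell\cdots N_L)\lesssim\log(N_{\ell+1}\cdots N_L)$. Hence $\sum_{\ell\ge h+2}s_\ell\lesssim S_h$.

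A wide layer $\ell\le h+1$ satisfies $h<\ell+16A$, so these layers contribute $O(s_{h+2})$. Since $S\ge\frac12\log^2(N_1\cdots N_L)$, the other layers $\ell\le h+1$ contribute $O(P^{1/4}\sqrt S\log P)$. This is at most $S/2$, because $S\ge P/4$. Thus $S\lesssim S_h$, which proves the upper bound.

If the widths are nonincreasing, then $N_{\ell-1}N_\ell/\log N_\ell$ is nonincreasing for $\ell\ge2$. Comparing the pairs $(\ell,j)$ and $(j,\ell)$ gives
$$S\ge\frac12\Bigl(\sum_{\ell=2}^LN_{\ell-1}N_\ell\Bigr)\Bigl(\sum_{j=2}^L\log N_j\Bigr)\gtrsim P\log\Gamma\ge\overline S.$$

If $L\le\min_\ell N_\ell^b$, then $\overline S\lesssim S+P\log P$, even for $\Gamma=\infty$. Layers that are not wide and lie among the last $\log P$ layers carry $O(P^{1/4}\log P)$ weights. All others have $\log(N_\ell\cdots N_L)\gtrsim\log P$. Hence $P\log P\lesssim S$. In both cases, Theorem 3.2 gives the lower bound. ∎

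### C.4 Proof of Theorem 3.6

Let $\mathcal G$ be a class of functions bounded by one, let $\|f_0\|_\infty\le1$, and let $\mathcal N(\delta)$ be the sup-norm covering number of $\mathcal G$. Schmidt-Hieber (2020, Lemma 4) shows that least squares over $\mathcal G$ satisfies
$$\mathbb E\|\widehat f_n-f_0\|_{L_2(\mu)}^2\lesssim\inf_{g\in\mathcal G}\|g-f_0\|_\infty^2+\frac{1+\log\mathcal N(\delta)}n+\delta,\qquad0<\delta\le1.$$
Clipping increases neither the approximation error nor the covering number. By Corollary 3.3, the first term is $O(n^{-2s/(2s+D)})$. By Lemma C.1 and (3.1),
$$\log\mathcal N(1/n)\lesssim P\log(\Gamma n)\lesssim N^2L^2\log(kB)\lesssim n^{D/(2s+D)}.$$
Taking $\delta=1/n$ proves the claim. ∎
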